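# Sparse Projections in Semi-supervised Regression with Block-wise Missing Data: Minimax Rates and a Planted Clique Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one coefficient of a $p$-dimensional linear model with a well-conditioned sub-Gaussian design. Each of $K$ groups supplies $n$ labelled observations that lack a fixed fraction of the covariates, and $N\ge n$ complete unlabelled observations are available. As in Song, Lin and Zhou (2024), the projection of the response on the covariates of each group is assumed sparse, with $t$ nonzero entries at most. Let $m$ be the smaller of the sparsities of the coefficient vector and of the relevant row of the precision matrix, and let $r=\min(t,m)$. Suppose that $K$ is fixed, that $K+2\le r\le m\le p^{\alpha}$ for some $\alpha<1/2$, and that $r\log p/n$ and $m\log p/N$ are small. We prove that the minimax rate is
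$$\frac1{\sqrt n}+\frac{r\log p}{\sqrt{nN}}+\frac{m\log p}{N}.$$
A polynomial-time estimator attains this rate with $r$ replaced by $\sqrt{mr}$. Under the planted clique hypothesis, the slower rate cannot be improved by a power of $n$ in polynomial time, provided that all sizes are powers of $n$ and $mr\lesssim n^2$. Under that hypothesis, root-$n$ inference can therefore be statistically possible but computationally infeasible.

**Keywords:** block-missing data, computational lower bounds, minimax rates, semi-supervised inference

## 1. Introduction

When a data set is assembled from several sources, the labelled subjects often fall into groups, each of which lacks a block of covariates. There may be no complete labelled record, so that unlabelled data are needed to link the blocks. Yu et al. (2020) studied sparse prediction under block-wise missingness, and Xue et al. (2021) developed inference by imputation.

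Song et al. (2024) avoided imputation by working with the projection $\theta^{(k)}$ of the response on the covariates seen in group $k$. They assumed three kinds of sparsity: level $s$ for the coefficient vector $\beta$, level $d$ for the rows of the precision matrix, and level $t$ for the projections. For blocks of comparable size, their asymptotic normality theorem requires
$$t\sqrt d\,\log p\ll\sqrt n,\qquad N\gg nsd\log p+s^2\log^2p,\qquad N\gtrsim n^2/(t\log p). \tag{1}$$
In particular, it requires $N\gg n^{3/2}$. The parameter $t$ is special to block-missing data, since a complete group has $\theta^{(k)}=\beta$. Our question is what the sparsity of the projections is worth.

Existing optimality theory does not involve $t$. For complete labelled data, Cai and Guo (2017) obtained the rate $n^{-1/2}+s\log p/n$ for one coefficient. Javanmard and Montanari (2018) and Bradic et al. (2022) showed how $d$ can take the place of $s$, and Chen and Zhang (2023) used unlabelled data to weaken such requirements. For block-missing data, the closest work is Risebrow and Berrett (2026). They found minimax rates for the whole vector $\beta$ without restricting the projections. In our balanced setting their $\ell_2$ rate is $\sqrt{s\log p/n}$.

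Computational barriers are known for sparse principal components and canonical correlations (Berthet and Rigollet, 2013; Gao et al., 2017). Xie and Huang (2026) recently gave evidence of one for linear functionals in supervised regression. It concerns functionals with many nonzero loadings, and disappears for a single coordinate.

In this paper we determine the minimax rate for one coefficient jointly in $(n,N,p,s,d,t)$, under the conditions in the abstract. Put $m=\min(s,d)$ and $r=\min(t,m)$. Given $N\ge n$, root-$n$ estimation is possible if and only if
$$N\gtrsim r^2\log^2p+m\sqrt n\log p. \tag{2}$$
It is possible in polynomial time if
$$N\gtrsim mr\log^2p+m\sqrt n\log p. \tag{3}$$
With $\gg$ in place of $\gtrsim$, the estimators are asymptotically normal. Condition (3) is already much weaker than (1): it permits $N=n$, dense projections, and either $s=p$ or $d=p$.

The difference between (2) and (3) arises because, when $t<m$, an exhaustive search over the projections removes part of the bias. We give a reduction from planted clique showing that, when $mr\lesssim n^2$, no efficient method recovers a polynomial part of this gain.

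Section 2 gives the model and the estimators. Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendices.

## 2. Model and Methodology

### 2.1 Model and Data Description

Let $Y=X^\top\beta+\epsilon$, where $X\in\mathbb R^p$ and $\epsilon$ are centred and independent. The target is $\beta_1$. Write $\Sigma=\mathbb E(XX^\top)$ and $\omega=\Sigma^{-1}e_1$.

Fix $K\ge2$ sets $\mathcal I(1),\dots,\mathcal I(K)$ covering $\{1,\dots,p\}$. We observe $n$ copies of $(Y,X_{\mathcal I(k)})$ for each $k$, and $N$ copies of $X$, all independent. Let $\theta^{(k)}\in\mathbb R^p$ minimise $\mathbb E(Y-X^\top\vartheta)^2$ over vectors supported on $\mathcal I(k)$, and let $\theta=(\theta^{(1)},\dots,\theta^{(K)})$.

For a fixed $M\ge5$ and $1\le s,d,t\le p$, the class $\mathcal P=\mathcal P(s,d,t)$ consists of the laws satisfying:

**(A1)** $\|v^\top X\|_{\psi_2}\le M$ for all unit $v$, $\|Y\|_{\psi_2}\le M$, $\lambda_{\min}(\Sigma)\ge1/M$ and $\operatorname{Var}(\epsilon)\ge1/M$.

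**(A2)** $\|\beta\|_0\le s$, $\|\omega\|_0\le d$ and $\max_k\|\theta^{(k)}\|_0\le t$.

Condition (A1) gives $\|\Sigma\|_{\rm op}\le M^2$, and bounds the Euclidean norms of $\beta$, $\omega$ and $\theta^{(k)}$ by $M^{3/2}$. Throughout,
$$m=s\wedge d,\quad r=t\wedge m,\quad \lambda_n=\sqrt{\log p/n},\quad\lambda_N=\sqrt{\log p/N},\quad \Delta=\sqrt r\lambda_n+\sqrt m\lambda_N .$$

Partition $\{1,\dots,p\}$ into sets $J_k\subseteq\mathcal I(k)$, with coordinate projections $P_k$. The $i$-th observations of the $K$ groups give an observable vector $F_i=\sum_kP_kX_{ik}Y_{ik}$ with mean $\Sigma\beta$. For a tuple $\vartheta$ and an unlabelled observation $X_i$, define
$$\mathbf A\vartheta=\sum_kP_k\Sigma\vartheta^{(k)},\qquad \mathbf A_i\vartheta=\sum_kP_kX_iX_i^\top\vartheta^{(k)} .$$
Then $\|\mathbf A\|_{\rm op}\le M^2$, and the normal equations give the identity used by Song et al. (2024):
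$$\Sigma\beta=\mathbf A\theta. \tag{4}$$

### 2.2 Two Solvers

We need two ways to solve $\Sigma x=g$ approximately. The first is for sparse solutions. Let $\|x\|_{(j)}=\max_{|S|\le j}\|x_S\|_2$, and set
$$\mathrm{DS}_j(\widehat\Sigma,g,\tau)\in\arg\min\{\|x\|_1:\|\widehat\Sigma x-g\|_{(j)}\le\tau\},$$
with value zero if the program is infeasible. This is a variant of the Dantzig selector (Candès and Tao, 2007; Chatterjee et al., 2014), and is computable in polynomial time.

The second solver needs no sparsity. It applies Blackwell's (1956) approachability argument with an exponential potential; see Cesa-Bianchi and Lugosi (2006). Put $B=KM^4$, and let $C_1$ be the constant in the proof of Lemma 7.

**Algorithm 1** $\mathrm{Bal}(\{X_i,G_i\}_{i\le\ell},\mathcal V)$

*Input:* pairs $(X_i,G_i)$ of $p$-vectors, and a finite, possibly empty, set $\mathcal V$ of unit vectors.

1. Take as tests the vectors $\pm e_1,\dots,\pm e_p$, with $L_v=2\log p$, and the vectors in $\pm\mathcal V$, with $L_v=\log(p|\mathcal V|)$. Put $\eta_v=\sqrt{L_v/\ell}$ and $D_0=0$.
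2. For $i=1,\dots,\ell$, with $0/0=0$, set
$$w_i=\sum_v\frac{\exp(\eta_vv^\top D_{i-1}-L_v)}{(1+C_1\eta_v^2)^i}\,\eta_vv,\qquad x_i=\frac{MBw_i}{\|w_i\|_2},\qquad D_i=D_{i-1}+G_i-X_iX_i^\top x_i .$$
3. Return $\bar x=\ell^{-1}\sum_ix_i$.

### 2.3 The Inference Procedure

Split the unlabelled data into thirds $\mathcal U_1,\mathcal U_2,\mathcal U_3$, with second-moment matrices $\widehat\Sigma_1,\widehat\Sigma_2,\widehat\Sigma_3$. Let $\widehat{\mathbf A}$ be the average of $\mathbf A_i$ over $\mathcal U_1$. The tuning constants $C$ below are sufficiently large, depend only on $(K,M)$, and are chosen in order of appearance.

*Step 1 (pilot).* If $t\ge m$, take $G_i=F_i$ for $i\le n/3$, paired with distinct members of $\mathcal U_1$.

If $t<m$, apply $\mathrm{DS}_t$, with tolerance $C\sqrt t\lambda_n$, to the sample normal equations of the first third of group $k$. Project the result on the ball of radius $M^{3/2}$ and call it $\hat\theta^{(k)}$. Then take $G_i=\mathbf A_i\hat\theta$ for $i\in\mathcal U_1$.

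In either case, with $\bar G$ the average of the $G_i$, put
$$\hat b=\begin{cases}\mathrm{DS}_m(\widehat\Sigma_1,\bar G,C\Delta),&s\le d,\\ \mathrm{Bal}(\{X_i,G_i\},\emptyset),&s>d.\end{cases}$$

*Step 2 (candidate list).* If $t\ge m$ or $N>p^4$, set $\mathcal V=\emptyset$. Otherwise take a $\lambda_N$-net of the tuples $\vartheta$ whose components are $t$-sparse with norm at most $M^{3/2}$. It can be chosen with at most $p^{Ct}$ points. For each point, using $\mathcal U_1$, compute
$$b(\vartheta)=\begin{cases}\mathrm{DS}_m(\widehat\Sigma_1,\widehat{\mathbf A}\vartheta,C\sqrt m\lambda_N),&s\le d,\\[2pt] \hat b+\|\vartheta-\hat\theta\|_2\,\mathrm{Bal}\big(\{X_i,\mathbf A_i(\vartheta-\hat\theta)/\|\vartheta-\hat\theta\|_2\},\emptyset\big),&s>d.\end{cases}$$
Let $\mathcal V$ consist of the nonzero vectors $b(\vartheta)-\hat b$, scaled to unit length.

*Step 3 (direction).* If $s\le d$, put $\hat u=\mathrm{Bal}(\{X_i,e_1\}_{i\in\mathcal U_2},\mathcal V)$. If $s>d$, let $\hat u$ solve the program $\mathrm{DS}_m(\widehat\Sigma_2,e_1,C\sqrt m\lambda_N)$ with the added constraints
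$$|v^\top(\widehat\Sigma_2u-e_1)|\le C\sqrt t\lambda_N,\qquad v\in\mathcal V.$$

*Step 4 (correction).* With $\bar F$ the average of $F_i$ over $i>n/3$, form the one-step estimator
$$\hat\beta_1=\hat b_1+\hat u^\top(\bar F-\widehat\Sigma_3\hat b).$$
Let $\hat V$ be the sum of the sample variances of $\hat u^\top F_i$ and $\hat u^\top X_iX_i^\top\hat b$ over the data used in this step, each divided by its sample size.

We write $\tilde\beta_1$ for the estimator that skips Step 2 and takes $\mathcal V=\emptyset$. It runs in polynomial time.

The purpose of Step 2 is as follows. One candidate in the list is as accurate as if $\theta$ were known. The labelled data cannot identify it, so Step 3 removes the bias in the direction of every candidate at once. This costs only the logarithm of the length of the list.

## 3. Asymptotic Properties

Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $K$, $M$ and $\alpha$. In Theorem 3 they may also depend on the sequence of sizes. We impose the following conditions.

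**(B1)** $n\le N$, $r\log p\le c_0n$ and $m\log p\le c_0N$, for a sufficiently small $c_0=c_0(K,M)$.

**(B2)** $K+2\le r\le m\le p^\alpha$ for a fixed $\alpha<1/2$, and every group misses at least $p/M$ covariates.

Condition (B2) is used only for lower bounds. The blocks may overlap in any way. Define
$$R=\frac1{\sqrt n}+\frac{r\log p}{\sqrt{nN}}+\frac{m\log p}N,\qquad R_{\rm poly}=\frac1{\sqrt n}+\frac{\sqrt{mr}\,\log p}{\sqrt{nN}}+\frac{m\log p}N .$$

**Theorem 1** (Upper bounds) *Under (B1), for all $x\ge1$,*
$$\sup_{\mathcal P}\mathbb P(|\hat\beta_1-\beta_1|>CxR)\le x^{-2}+C/p .$$
*If also $n,p\to\infty$ and $\sqrt nR\to1$, then, uniformly over $\mathcal P$, we have $(\hat\beta_1-\beta_1)/\hat V^{1/2}\Rightarrow N(0,1)$, and $\hat V\asymp1/n$ with probability tending to one. The same statements hold for $\tilde\beta_1$ with $R_{\rm poly}$ in place of $R$.*

**Theorem 2** (Minimax lower bound) *Under (B1)–(B2), for all sufficiently large $p$, every estimator $\check\beta_1$ satisfies*
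$$\sup_{\mathcal P}\mathbb P(|\check\beta_1-\beta_1|\ge cR)\ge2/5 .$$

For the computational bound we use the planted clique hypothesis in the form adopted by Gao et al. (2017).

**(PC)** Let $\limsup\log\kappa/\log\nu<1/2$. Consider testing the random graph $G(\nu,1/2)$ against the same graph with a clique planted on $\kappa$ uniformly chosen vertices. For every randomised polynomial-time test, the sum of the two error probabilities has lower limit at least $2/3$.

A polynomial-time estimator may be randomised, and reads polynomially many binary digits of the data.

**Theorem 3** (Computational lower bound) *Let each of $N,p,s,d,t$ be of the order of a fixed positive power of $n$. Let these numbers and the sets $\mathcal I(k)$ be computable in time polynomial in $n$. Assume (B1)–(B2), $mr\lesssim n^2$ and (PC). Then, for each $\varepsilon>0$, no polynomial-time estimator satisfies*
$$\sup_{\mathcal P}\mathbb P(|\check\beta_1-\beta_1|>n^{-\varepsilon}R_{\rm poly})\le1/4\quad\text{for all large }n. \tag{5}$$

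Both lower bounds use only Gaussian laws. They remain true, for the same class $\mathcal P$, if the missing blocks are revealed. Three cases show what the sparsity of the projections contributes.

- **Case (i): $t\ge m$.** The rate does not depend on $t$, and $R=R_{\rm poly}$. The assumption on the projections can be dropped at no cost in rate.
- **Case (ii): $t<m$, and either $mt\log^2p\lesssim N$ or $t/n\lesssim m/N$.** The term $m\log p/\sqrt{nN}$ is reduced to $t\log p/\sqrt{nN}$. Since $R_{\rm poly}\asymp R$, any gain is available in polynomial time.
- **Case (iii): $t\ll m$, $mt\gg N$ and $t/n\gg m/N$, each by a power of $n$.** The two rates differ polynomially. For example, take
$$t\asymp n^{5/6},\qquad s=d\asymp n^{7/6},\qquad N\asymp n^{1.7},\qquad p\asymp n^3 .$$
Then $\hat\beta_1$ gives asymptotically exact confidence intervals of length of order $n^{-1/2}$. Under (PC) and (B2), no polynomial-time estimator has uniform error $n^{-0.35-\varepsilon}$.

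There is no such gap for estimating the whole vector.

**Theorem 4** *Assume (B1)–(B2) and $s\le d$, and let $p$ be sufficiently large. The polynomial-time pilot satisfies $\|\hat b-\beta\|_2\le C\Delta$ with probability at least $1-C/p$. Every estimator $\check\beta$ satisfies $\sup_{\mathcal P}\mathbb P(\|\check\beta-\beta\|_2\ge c\Delta)\ge2/5$.*

When $t\ll s$ and $n\ll N$, the rate $\Delta$ is faster than the rate $\sqrt{s\log p/n}$ that is optimal for unrestricted projections.

**Remark 5** The restriction $mr\lesssim n^2$ in Theorem 3 holds automatically when $s\lesssim n$ or $d\lesssim n$. It is used at one point of the reduction, to match the covariance of the labelled covariates with that of the unlabelled ones.

## 4. Concluding Remarks

Sparse projections improve the minimax rate only when they are sparser than both the coefficient vector and the precision row. Under (PC), part of that improvement cannot be obtained efficiently.

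We have not shown from (PC) that $R_{\rm poly}$ is optimal when $mr\gg n^2$. Our estimators use the bounds $s,d,t,M$, and we make no claim about adaptation or about the best constant in the variance. Groups of very different sizes are also not covered.

## Appendix A. Preliminary

"With high probability" (w.h.p.) means with probability at least $1-C/p$. We use Bernstein's inequality in the following form. An average of $\ell$ i.i.d. variables of bounded $\psi_1$ norm is within $C\sqrt{L/\ell}$ of its mean with probability at least $1-2e^{-L}$, for $L\lesssim\ell$ (Vershynin, 2018, Section 2.8).

Let $\widehat\Sigma$ be the second-moment matrix of $\ell$ copies of $X$, or of a subvector. Taking a $1/4$-net on each support of size $j$ requires at most $(9p)^j$ unit vectors in total. Hence, for a fixed nonempty set $\mathcal V$ of unit vectors with $j\log p+\log|\mathcal V|\lesssim\ell$, w.h.p.
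$$\max_{v\in\mathcal V}\|(\widehat\Sigma-\Sigma)v\|_{(j)}\lesssim\sqrt{\frac{j\log p+\log|\mathcal V|}{\ell}},\qquad \sup_{x,y}|x^\top(\widehat\Sigma-\Sigma)y|\lesssim\sqrt{\frac{j\log p}\ell}, \tag{6}$$
where $x,y$ range over $j$-sparse unit vectors.

Sorting the entries of any vector $y$ by magnitude writes it as a sum of $j$-sparse vectors $y_i$ with
$$\sum_i\|y_i\|_2\le\|y\|_2+\|y\|_1/\sqrt j. \tag{7}$$

**Lemma 6** *Let $j\log p\le c\ell$. W.h.p. the following holds for all $g$, all $\tau$ and any added constraints. If a $j$-sparse $x$ is feasible for $\mathrm{DS}_j(\widehat\Sigma,g,\tau)$, then every solution $\hat x$ satisfies $\|\hat x-x\|_2+\|\hat x-x\|_1/\sqrt j\lesssim\tau$.*

**Proof** Put $y=\hat x-x$. From $\|\hat x\|_1\le\|x\|_1$ we get $\|y\|_1\le2\sqrt j\|y\|_2$, so the sum in (7) is at most $3\|y\|_2$. By (6) and (7),
$$\|y\|_2^2/(2M)\le y^\top\widehat\Sigma y\le3\|y\|_2\|\widehat\Sigma y\|_{(j)}\le6\tau\|y\|_2 .\qquad\blacksquare$$

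**Lemma 7** *In Algorithm 1, let the pairs $(X_i,G_i)$ be i.i.d., with $X_i$ distributed as $X$ and $\|v^\top G_i\|_{\psi_1}\le B$ for all unit $v$. Put $g=\mathbb EG_i$, and suppose $\max_vL_v\le c\ell$. Then $\|\bar x\|_2\le MB$, and w.h.p. $|v^\top(\Sigma\bar x-g)|\lesssim\sqrt{L_v/\ell}$ for every test $v$.*

**Proof** The norm bound is immediate. Given the past, $\xi_i=D_i-D_{i-1}$ has mean $g-\Sigma x_i$, and $v^\top\xi_i$ has bounded $\psi_1$ norm. So there is a constant $C_1$ such that, for small $|\eta|$,
$$\mathbb E_{i-1}e^{\eta v^\top\xi_i}\le1+\eta v^\top(g-\Sigma x_i)+C_1\eta^2,\qquad \mathbb E_{i-1}e^{\eta v^\top(\xi_i-\mathbb E_{i-1}\xi_i)}\le e^{C_1\eta^2}. \tag{8}$$

Let $\Phi_i=\sum_v\exp(\eta_vv^\top D_i-L_v)(1+C_1\eta_v^2)^{-i}$. Since $\|g\|_2\le B$, we have $w_i^\top\Sigma x_i\ge B\|w_i\|_2\ge w_i^\top g$. The first bound in (8) gives
$$\mathbb E_{i-1}\Phi_i\le\Phi_{i-1}+w_i^\top(g-\Sigma x_i)\le\Phi_{i-1}.$$
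Now $\Phi_0=\sum_ve^{-L_v}\le4/p$, so $\Phi_\ell\le1$ w.h.p. On that event, $\eta_vv^\top D_\ell\le(1+C_1)L_v$ for all tests $v$.

The second bound in (8), Markov's inequality and a union bound show that w.h.p.
$$\eta_vv^\top\{\ell(g-\Sigma\bar x)-D_\ell\}\le(1+C_1)L_v\quad\text{for all tests }v.$$
Adding the two inequalities gives $v^\top(g-\Sigma\bar x)\le2(1+C_1)\eta_v$. The set of tests is symmetric, which finishes the proof. ∎

The next lemma produces laws in which $\beta$ is much denser than every $\theta^{(k)}$.

**Lemma 8** *Let $(X,Y)$ be centred Gaussian, with covariance eigenvalues in $[1/2,7]$. Then (A1) holds, and:*

*(a) Join two of the variables $X_1,\dots,X_p,Y$ when they are correlated. Then $\theta^{(k)}$ is supported on the covariates connected to $Y$ by a path whose covariates all lie in $\mathcal I(k)$.*

*(b) Let $z_0,\dots,z_L$ be orthonormal, with $L\le K+1$. Suppose that $(z_0^\top X,\dots,z_L^\top X,Y)$ has a tridiagonal covariance matrix with off-diagonal entries $\rho_0,\dots,\rho_L$. Suppose also that it is independent of the part of $X$ orthogonal to the $z_i$. Then $\beta$ and $\Sigma^{-1}z_0$ lie in the span of the $z_i$, and $|z_0^\top\beta|\asymp|\rho_0\cdots\rho_L|$.*

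**Proof** A centred normal variable of variance at most 7 has $\psi_2$ norm below 5. Also, $\operatorname{Var}(\epsilon)$ is at least the smallest eigenvalue. This gives (A1).

For (a), the normal equations are block diagonal over connected components.

For (b), let $\Gamma$ be the covariance of $(z_i^\top X)_{0\le i\le L}$. In the basis $(z_i)$, the vector $\Sigma^{-1}z_0$ is the first column of $\Gamma^{-1}$, and $\beta$ is $\rho_L$ times the last column. The cofactor formula gives $|(\Gamma^{-1})_{0L}|=|\rho_0\cdots\rho_{L-1}|/\det\Gamma$. ∎

**Lemma 9** *Under $Q_0$, let $W\sim N(0,I_h)$ and $V\sim N(0,\Gamma)$ be independent, with $\Gamma\succeq I/2$. For a unit vector $z$, let $Q_z$ be the Gaussian law with the same marginals and $\operatorname{Cov}(W,V)=za^\top$, where $\|a\|_2\le1/4$. If $z^\top z'\ge0$, then*
$$\int\frac{dQ_z\,dQ_{z'}}{dQ_0}\le\exp(4\|a\|_2^2\,z^\top z').$$

**Proof** Assume $a\neq0$. Put $\varrho=a^\top\Gamma^{-1}a\le2\|a\|_2^2$ and $\xi=a^\top\Gamma^{-1}V/\sqrt\varrho$. After whitening and rotation, $Q_z$ differs from $Q_0$ only in that $z^\top W$ and $\xi$ have correlation $\sqrt\varrho$. By Mehler's formula, the likelihood ratio is $\sum_{i\ge0}\varrho^{i/2}\mathsf h_i(z^\top W)\mathsf h_i(\xi)$, where the $\mathsf h_i$ are the orthonormal Hermite polynomials. The integral therefore equals $\sum_i(\varrho z^\top z')^i\le\exp(2\varrho z^\top z')$. ∎

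The last lemma turns a noisy matrix into regression data. We call a matrix *standard* if its entries are independent $N(0,1)$ variables.

**Lemma 10** *Let $H=\Theta+G$, where $\Theta$ is an unknown $q\times h$ matrix and $G$ is standard. Let $U$ be an independent standard $\ell\times q$ matrix, and let $0\le\tau\le(\ell+q)^{-1/2}/6$. From $(U,H)$ one can generate $\tau U\Theta+E$ in polynomial time, with $E$ standard and independent of $U$. The total variation error is $o(1)$ as $\ell\to\infty$.*

**Proof** With probability $1-o(1)$ we have $\|U\|_{\rm op}\le3\sqrt{\ell+q}$, so $\tau\|U\|_{\rm op}\le1/2$. On this event, output
$$\tau UH+(I-\tau^2UU^\top)^{1/2}G',$$
where $G'$ is a fresh standard matrix. Given $U$, the columns of $\tau UG+(I-\tau^2UU^\top)^{1/2}G'$ are independent $N(0,I_\ell)$ vectors. ∎

## Appendix B. Proofs for Main Text

### Proof of Theorem 1

If $s\le d$, put
$$\|x\|_{\rm b}=\|x\|_2+\|x\|_1/\sqrt m,\qquad \|x\|_{\rm u}=\|\Sigma x\|_{(m)}.$$
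If $s>d$, interchange these definitions. In both cases, (7) gives
$$|y^\top\Sigma x|\le\|y\|_{\rm u}\|x\|_{\rm b}. \tag{9}$$
The bounds in Steps 1–3 below hold w.h.p. Condition (B1) supplies the sample size requirements of (6) and of Lemmas 6 and 7. Every input $G_i$ to Algorithm 1 meets the $\psi_1$ bound in Lemma 7.

*Step 1: The pilot satisfies*
$$\|\hat b-\beta\|_{\rm b}\lesssim\Delta,\qquad\|\hat b\|_2\lesssim1. \tag{10}$$

First let $t\ge m$, so that $\Delta\asymp\sqrt m\lambda_n$. If $s\le d$, Bernstein's inequality gives $\|\widehat\Sigma_1\beta-\bar G\|_\infty\lesssim\lambda_n$. So $\beta$ is feasible and Lemma 6 applies. If $s>d$, Lemma 7 gives $\|\Sigma(\hat b-\beta)\|_\infty\lesssim\lambda_n$.

Now let $t<m$. Each $\theta^{(k)}$ is feasible for its program by Bernstein's inequality, so Lemma 6 gives $\|\hat\theta-\theta\|_2\lesssim\sqrt t\lambda_n$. For any bounded $\vartheta$ independent of $\mathcal U_1$, identity (4) gives
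$$\widehat\Sigma_1\beta-\widehat{\mathbf A}\vartheta=(\widehat\Sigma_1-\Sigma)\beta-(\widehat{\mathbf A}-\mathbf A)\vartheta-\mathbf A(\vartheta-\theta).$$
The first two terms have sup norm $O(\lambda_N)$. Therefore
$$\|\widehat\Sigma_1\beta-\widehat{\mathbf A}\vartheta\|_{(m)}\lesssim\sqrt m\lambda_N+\|\vartheta-\theta\|_2. \tag{11}$$
If $s\le d$, take $\vartheta=\hat\theta$ and apply Lemma 6. If $s>d$, Lemma 7, applied conditionally on $\hat\theta$, gives $\|\Sigma\hat b-\mathbf A\hat\theta\|_\infty\lesssim\lambda_N$. Also $\|\mathbf A\hat\theta-\Sigma\beta\|_2\lesssim\sqrt t\lambda_n$. This proves (10).

*Step 2: When the list is formed, it contains a vector $b^*$ with*
$$\|b^*-\beta\|_{\rm b}\lesssim\sqrt m\lambda_N,\qquad\|b^*-\hat b\|_2\lesssim\Delta. \tag{12}$$

Let $\vartheta^*$ be a net point within $\lambda_N$ of $\theta$, and put $b^*=b(\vartheta^*)$. Since $\vartheta^*$ is nonrandom, no union bound is needed.

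If $s\le d$, the first bound follows from (11) and Lemma 6. The second then follows from (10).

If $s>d$, write
$$\Sigma(b^*-\beta)=(\Sigma\hat b-\mathbf A\hat\theta)+\{\Sigma(b^*-\hat b)-\mathbf A(\vartheta^*-\hat\theta)\}+\mathbf A(\vartheta^*-\theta).$$
Each term has sup norm $O(\lambda_N)$, the first two by Lemma 7. Moreover, $\|b^*-\hat b\|_2\le MB\|\vartheta^*-\hat\theta\|_2\lesssim\Delta$.

*Step 3: The direction satisfies*
$$\|\hat u\|_2\lesssim1,\qquad\|\hat u-\omega\|_{\rm u}\lesssim\sqrt m\lambda_N,\qquad\max_{v\in\mathcal V}|v^\top\Sigma(\hat u-\omega)|\lesssim\sqrt t\lambda_N+m\lambda_N^2. \tag{13}$$

Condition on $\mathcal V$, which is independent of $\mathcal U_2$. It is either empty or has at most $p^{Ct}$ elements, with $t<m$. If $s\le d$, then (13) follows from Lemma 7 with $g=e_1=\Sigma\omega$.

If $s>d$, Bernstein's inequality and a union bound show that $\omega$ is feasible. Lemma 6 gives the first two bounds. For $y=\hat u-\omega$ and $v\in\mathcal V$, the added constraints together with (6) and (7) give
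$$|v^\top\Sigma y|\le|v^\top\widehat\Sigma_2y|+\|(\widehat\Sigma_2-\Sigma)v\|_{(m)}\|y\|_{\rm u}\lesssim\sqrt t\lambda_N+m\lambda_N^2 .$$

*Step 4: Bias and variance.* Given $(\hat b,\hat u)$, the bias of the estimator is $(\hat u-\omega)^\top\Sigma(\beta-\hat b)$. By (9), (10) and (13), its size is at most a constant times
$$\sqrt m\lambda_N\Delta=\sqrt{mr}\,\lambda_n\lambda_N+m\lambda_N^2 .$$
This is the bound needed for $\tilde\beta_1$. It also suffices for $\hat\beta_1$ when no list is formed. Indeed, either $r=m$, or $N>p^4$ and $\sqrt{mr}\lambda_n\lambda_N\le n^{-1/2}\log p/p$.

When the list is formed, $r=t$. Split $\beta-\hat b=(\beta-b^*)+(b^*-\hat b)$. The second part is zero or a multiple of a member of $\mathcal V$. By (9), (12) and (13), the bias is at most a constant times
$$m\lambda_N^2+(\sqrt r\lambda_N+m\lambda_N^2)\Delta\lesssim r\lambda_n\lambda_N+m\lambda_N^2,$$
where we used $\Delta\lesssim1$ and $r\le m$.

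The conditional variance is $O(1/n)$, because $\hat u$ and $\hat b$ are bounded. Chebyshev's inequality gives the tail bounds.

For the limit law, (13) gives $e_1^\top\Sigma\hat u\ge1/2$ when $c_0$ is small, so $\|\hat u\|_2\gtrsim1$. Conditioning on $X$ within each group,
$$\operatorname{Var}(\hat u^\top F_i\mid\hat u)\ge\operatorname{Var}(\epsilon)\sum_k\hat u^\top P_k\Sigma P_k\hat u\ge\|\hat u\|_2^2/M^2\gtrsim1.$$
All summands have bounded conditional fourth moments. Hence Lyapunov's theorem applies, and $\hat V$ is ratio consistent by Chebyshev's inequality, uniformly over $\mathcal P$. The bias is $o(n^{-1/2})$ by assumption. ∎

### Proof of Theorem 2

Reveal all covariates of the $Kn$ labelled subjects. For each term of $R$, we construct a law in $\mathcal P$ with $\beta_1=0$, and a mixture over $\mathcal P$ under which $|\beta_1|$ has the order of that term. The two data distributions will be within total variation distance $1/5$, so Le Cam's argument gives the result. The use of a random sparse support follows Cai and Guo (2017).

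For the term $n^{-1/2}$, take $X\sim N(0,I)$ and $\epsilon\sim N(0,1)$. Compare $\beta=0$ with $\beta=cn^{-1/2}e_1$. The Kullback–Leibler divergence is $Kc^2/2$.

For the other terms, split $(X,Y)$ into $(W,V)$ as in Lemma 9, where $W$ consists of $h\ge p/2$ covariates. Put $z_S=1_S/\sqrt{|S|}$, and mix $Q_{z_S}$ over uniformly random sets $S$ of size $j\le p^\alpha$. Let $a'$ be $a$ without its $Y$ entry, and suppose that
$$Kn\|a\|_2^2+N\|a'\|_2^2\le(1-2\alpha)j\log p/8. \tag{14}$$
Let $S'$ be an independent copy of $S$. Apply Lemma 9, and then Hoeffding's (1963) comparison of sampling without and with replacement. The $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2\le\mathbb E\,p^{(1/2-\alpha)|S\cap S'|}\le\Big(1+\frac jh\,p^{1/2-\alpha}\Big)^j\le\exp(2p^{\alpha-1/2})\to1 .$$
In both constructions below, a small $c$ and (B1) ensure (14), $\|a\|_2\le1/4$, and the eigenvalue condition of Lemma 8.

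*The term $r\lambda_n\lambda_N$.* Take $V=(X_1,Y)$, $\Gamma=I$, $j=r-1$ and $a=c\sqrt j(\lambda_N,\lambda_n)^\top$. Apply Lemma 8 to the path $X_1,\ z_S^\top W,\ Y$. The vectors $\beta,\omega,\theta^{(k)}$ are all $r$-sparse, and $|\beta_1|\asymp r\lambda_n\lambda_N$. Under the null, $\beta=\theta^{(k)}=0$ and $\omega=e_1$.

*The term $m\lambda_N^2$.* Choose distinct indices $i_k\notin\mathcal I(k)\cup\{1\}$, and take $V=(X_1,X_{i_1},\dots,X_{i_K},Y)$. Give its entries unit variance. Give consecutive members of $X_{i_1},\dots,X_{i_K},Y$ covariance $1/8$, and all other pairs covariance zero. Put $j=m-K-1$ and $a=c\sqrt j\lambda_N(1,1,0,\dots,0)^\top$. Apply Lemma 8 to the path
$$X_1,\quad z_S^\top W,\quad X_{i_1},\ \dots,\ X_{i_K},\quad Y.$$
Then $\beta$ and $\omega$ are $m$-sparse, and $|\beta_1|\asymp m\lambda_N^2$. Group $k$ misses $X_{i_k}$, which cuts the path. So $\theta^{(k)}$ is supported on $\{i_{k+1},\dots,i_K\}$ and is $t$-sparse. The null law obeys the same sparsity bounds and has $\beta_1=0$. ∎

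### Proof of Theorem 3

Suppose that a polynomial-time estimator satisfies (5). Theorem 2 forces $R\lesssim n^{-\varepsilon}R_{\rm poly}$. Hence the middle term of $R_{\rm poly}$ dominates the others by a power of $n$, and
$$R_{\rm poly}\asymp\sqrt{mr/(nN)}\,\log p,\qquad N=o(mr). \tag{15}$$
We turn the estimator into a test that contradicts (PC).

*Step 1: Sizes.* Fix a small rational $\zeta\in(0,1/2-\alpha)$. Given a graph on $\nu$ vertices, put $\kappa=\lfloor\nu^{1/2-\zeta}\rfloor$. Take the least $n$ for which $m\ge(K+1)\kappa$. Then $m\asymp\kappa$, and $\nu=o(p)$ by (B2). Define
$$h=\lfloor\nu/3\rfloor,\quad q=\lfloor\nu r/(3m)\rfloor,\quad\delta=\kappa/\sqrt\nu\asymp\nu^{-\zeta},\quad\mu=1/(2\log\nu).$$
We have $q\asymp mr/\delta^2$. So (15) and the assumption $mr\lesssim n^2$ give
$$q+N+Kn\lesssim mr/\delta^2,\qquad q+Kn\lesssim n^2/\delta^2. \tag{16}$$

Fix disjoint vertex sets $\mathcal A,\mathcal B,\mathcal B'$ of sizes $q,h,h$. Let $T,S,S'$ be their intersections with the planted clique, and take these sets empty under the null. Put $r_0=\kappa q/\nu\asymp r$ and $m_0=\kappa h/\nu\asymp m$. Note that $r_0\le r/(3K)$.

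Under the alternative, the sizes of these sets are hypergeometric, so
$$|T|=r_0+O_P(\sqrt r),\qquad |S|=m_0+O_P(\sqrt m),\qquad |S'|=m_0+O_P(\sqrt m). \tag{17}$$
We condition on the clique. We discard the event, of probability $o(1)$, that one of these sizes is not within a factor of two of its mean.

*Step 2: Gaussian edge weights.* This step is the device of Ma and Wu (2015); see also Brennan et al. (2018). Let $\phi$ be the standard normal density. Let $f_1$ be the density of $N(\mu,1)$ conditioned on $[-\log\nu,\log\nu]$. For large $\nu$, we have $f_1/\phi\le e^{1/2}+o(1)<2$, so $f_0=2\phi-f_1$ is a density. By rejection sampling, replace each edge by a draw from $f_1$ and each non-edge by a draw from $f_0$.

A pair not contained in the clique then has exactly the law $N(0,1)$. The pairs in the clique may be treated as $N(\mu,1)$, at a total variation cost of at most $2\nu^2e^{-(\log\nu-1)^2/2}=o(1)$.

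Form four matrices from disjoint sets of pairs:

- $H_1$ is the row of column sums of the $\mathcal B'\times\mathcal B$ weights, divided by $\sqrt h$.
- $H_2$ is the matrix of $\mathcal A\times\mathcal B$ weights.
- $H_3$ is the row of column sums of the $\mathcal B'\times\mathcal A$ weights, divided by $\sqrt h$.
- $H_4$ is indexed by $\mathcal A\times\mathcal A$. A pair with weight $w$ supplies its two entries $(w\pm g)/\sqrt2$, with $g$ a fresh standard normal. The diagonal is fresh standard noise.

These matrices are independent. Each is a standard matrix plus its mean, and the means are
$$\frac{\mu|S'|}{\sqrt h}1_S^\top,\qquad\mu1_T1_S^\top,\qquad\frac{\mu|S'|}{\sqrt h}1_T^\top,\qquad\frac\mu{\sqrt2}(1_T1_T^\top-I_T),$$
where $I_T=\operatorname{diag}(1_T)$.

*Step 3: Generating the data.* For a small constant $c$, put
$$\tau_1=c/\sqrt N,\qquad\tau_2=c\delta/\sqrt{mr},\qquad\tau_3=c/\sqrt n.$$
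For the analysis, write
$$x_1=\tau_1\mu|S'|/\sqrt h,\qquad x_2=\tau_2\mu,\qquad x_3=\tau_3\mu|S'|/\sqrt h.$$
The number $\bar x_3=\tau_3\mu m_0/\sqrt h\asymp\mu\delta/\sqrt n$ is known to the reduction. Let $x_4$ be the smaller root of
$$2x-r_0x^2=\bar x_3^2,$$
and put $\tau_4=\sqrt2x_4/\mu$. Since $r_0\bar x_3^2\to0$, this root exists, $x_4\asymp\bar x_3^2$, and $\tau_4\asymp\mu\delta^2/n$.

For each of the $N+Kn$ subjects, draw $X_1\sim N(0,1)$ and $U_0,\dots,U_{K-1}\sim N(0,I_q)$. For each labelled subject, also draw $Y\sim N(0,1)$ and $U'\sim N(0,I_q)$. All these draws are independent.

Apply Lemma 10 to $(H_i,\tau_i)$ for $i=1,\dots,4$. The rows of the four designs are the subjects' values of $X_1$, $U_0$, $Y$ and $U'$, respectively. By (16), each $\tau_i$ is small enough for the lemma.

Adding the first two outputs gives, for every subject,
$$W=(x_1X_1+x_21_T^\top U_0)1_S+N(0,2I_h).$$
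Adding $U'$ to the third output and subtracting the fourth gives, for every labelled subject,
$$U_K=x_3Y1_T+\{I-x_4(1_T1_T^\top-I_T)\}U'+N(0,2I_q).$$
The noise terms are independent of each other and of the earlier draws. For unlabelled subjects, draw $U_K\sim N(0,3I_q)$ afresh. Finally, with fresh noise, set
$$V_k=U_{k-1}+U_k+N(0,I_q),\qquad k=1,\dots,K.$$

Place $X_1$ in coordinate 1. Place $V_1,\dots,V_K,W$ on further disjoint sets of coordinates, with $V_k$ outside $\mathcal I(k)$. This is possible by (B2), since $\nu=o(p)$. Fill the remaining coordinates with independent standard normals, and delete the missing blocks from the labelled groups.

*Step 4: Matching the two samples.* The term $x_3Y1_T$ adds a spike to the covariance of the labelled covariates only. The term in $x_4$ cancels it with a negative spike. (Brennan and Bresler, 2020, generate negative spikes by a different method.) For a labelled subject,
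$$\operatorname{Cov}(U_K)-3I=\{x_3^2-\bar x_3^2+x_4^2(|T|-2-r_0)\}1_T1_T^\top+(2x_4+x_4^2)I_T .$$
By (17), the Frobenius norm of this matrix is
$$O_P\Big(\frac r{n\sqrt m}+\frac{r^{3/2}}{n^2}+\frac{\sqrt r}n\Big)=O_P(\sqrt r/n).$$

Replace the law of $(U_K,Y)$ by the centred Gaussian law with $\operatorname{Cov}(U_K)=3I$, $\operatorname{Var}(Y)=1$ and $\operatorname{Cov}(U_K,Y)=x_31_T$. Both covariance matrices have eigenvalues bounded away from zero and infinity. So the Kullback–Leibler divergence per subject is at most a constant times the squared Frobenius distance. Over all labelled subjects it is $O_P(r/n)$, which tends to zero by (B1).

Thus, up to total variation $o(1)$, all the data are sampled from a single Gaussian law $P^*$, which depends on the clique.

*Step 5: The law $P^*$.* Under the null, $(V_1,\dots,V_K)$ has covariance $\Gamma\otimes I_q$. Here $\Gamma$ is tridiagonal, with diagonal $(3,\dots,3,5)$ and off-diagonal entries 1. All covariance eigenvalues of $P^*$ then lie in $[1,6]$. Also $\beta=\theta^{(k)}=0$ and $\omega=e_1$, so $P^*\in\mathcal P$.

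Under the alternative, consider the path
$$X_1,\quad z_S^\top W,\quad z_T^\top V_1,\ \dots,\ z_T^\top V_K,\quad Y.$$
It is independent of the orthogonal part of $X$, and its covariance is tridiagonal. The off-diagonal entries equal 1, except for the first, the second and the last. These are
$$x_1\sqrt{|S|}\asymp\mu\delta\sqrt{m/N},\qquad x_2\sqrt{|S||T|}\asymp\mu\delta,\qquad x_3\sqrt{|T|}\asymp\mu\delta\sqrt{r/n}.$$
All three tend to zero. So the covariance differs from the null covariance by $o(1)$ in operator norm, and Lemma 8 applies.

By part (b) of that lemma, $\beta$ and $\omega$ have at most $1+|S|+K|T|\le1+K\kappa\le m$ nonzero entries. Group $k$ misses all of $V_k$. By part (a), $\theta^{(k)}$ is therefore supported on the $T$-coordinates of $V_{k+1},\dots,V_K$, and has at most $K|T|\le r$ nonzero entries. Hence $P^*\in\mathcal P$, and part (b) gives
$$|\beta_1|\asymp(\mu\delta)^3\sqrt{mr/(nN)}. \tag{18}$$

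*Step 6: The test.* We have $\nu\le p\le n^{C}$. By (15) and (18), choosing $\zeta$ small enough makes $|\beta_1|>2n^{-\varepsilon}R_{\rm poly}$ for large $\nu$. Declare that a clique is present when $|\check\beta_1|>n^{-\varepsilon}R_{\rm poly}$. By (5), the two error probabilities sum to at most $1/2+o(1)$.

The reduction uses normal and uniform draws, rejection sampling, matrix products and square roots of well-conditioned matrices. Each can be carried out to exponentially small error in polynomial time. The coordinates under $P^*$ have bounded densities, so the digits read by the estimator are unaffected with probability $1-o(1)$. The test therefore runs in polynomial time, contradicting (PC). ∎

### Proof of Theorem 4

The upper bound is (10).

For the lower bound, take the two constructions with random supports from the proof of Theorem 2, and set the first entry of $a$ to zero. The laws remain in $\mathcal P$, now with $\omega=e_1$. Apply Lemma 8 to the path starting at $z_S^\top W$. The part of $\beta$ on $W$ is $bz_S$, for a scalar $b$ that does not depend on $S$. In the first construction $|b|\asymp\sqrt r\lambda_n$, and in the second $|b|\asymp\sqrt m\lambda_N$.

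A random $j$-set meets a given one in more than $j/2$ points with probability at most $2^j(j/h)^{j/2}$. A greedy choice thus gives $\exp(c'j\log p)$ sets whose vectors $z_S$ are at mutual distance at least 1.

By Lemma 9 with $z=z'$, each corresponding data distribution has Kullback–Leibler divergence from the null at most
$$4(Kn\|a\|_2^2+N\|a'\|_2^2)\lesssim c^2j\log p.$$
For small $c$ and large $p$, Fano's inequality shows that every estimator has error at least $|b|/2$ with probability at least $2/5$ under one of these laws. Taking the larger of the two values of $|b|$ completes the proof. ∎

## References

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*, 2013.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

J. Bradic, J. Fan, and Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics*, 50:615–639, 2022.

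M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *Conference on Learning Theory*, 2020.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *Conference on Learning Theory*, 2018.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45:615–646, 2017.

E. Candès and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, 35:2313–2351, 2007.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

S. Chatterjee, S. Chen, and A. Banerjee. Generalized Dantzig selector: Application to the $k$-support norm. In *Advances in Neural Information Processing Systems*, 2014.

K. Chen and Y. Zhang. Semi-supervised linear regression: Enhancing efficiency and robustness in high dimensions. arXiv:2311.17685, 2023.

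C. Gao, Z. Ma, and H. H. Zhou. Sparse CCA: Adaptive estimation and computational barriers. *The Annals of Statistics*, 45:2074–2101, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. Javanmard and A. Montanari. Debiasing the lasso: Optimal sample size for Gaussian designs. *The Annals of Statistics*, 46:2593–2622, 2018.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *The Annals of Statistics*, 43:1089–1116, 2015.

B. M. Risebrow and T. B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

S. Song, Y. Lin, and Y. Zhou. Semi-supervised inference for block-wise missing data without imputation. *Journal of Machine Learning Research*, 25:1–36, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

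J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360, 2026.

F. Xue, R. Ma, and H. Li. Statistical inference for high-dimensional linear regression with blockwise missing data. arXiv:2106.03344, 2021.

G. Yu, Q. Li, D. Shen, and Y. Liu. Optimal sparse linear prediction for block-missing multi-modality data without imputation. *Journal of the American Statistical Association*, 115:1406–1419, 2020.
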